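# WHICH, NOT HOW MANY: THE EXACT PRICE OF MONITOR AGENCY IN DEFENSES FOR TOOL-USING AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Defenses for tool-using agents pool evidence from several monitors, and these monitors may disagree about the cost of interrupting legitimate work. We ask how much evidence a platform can use when each monitor controls what it reports. The answer can be none. For any monitors whose cost weights are not all equal, we give a stationary evidence stream that identifies compromise with vanishing error. Yet no incentive-compatible mediator does better than ignoring the monitors. This holds at every horizon, with unlimited memory and adaptive inspection, although all parties agree on the right action in every state.

We then find the best worst-case guarantee in every finite temporal game where the parties differ only in their intervention costs and the platform's cost is an affine combination of the monitors' costs. It is the value of a linear program that places a budget on each dimension of disagreement. Monitors can decide which episodes are blocked, but not how many. Memory therefore helps exactly insofar as the number of attacks is predictable. When that number is unpredictable, hiding the live campaign among benign replays restores near-optimal prevention with exact incentives.

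## 1 INTRODUCTION

An attack by a tool-using agent may become visible only when many weak warnings are combined. Some warnings come from language models, which may themselves act strategically (Greenblatt et al., 2024). ORBIT (Anonymous, 2027) accumulates evidence across episodes and gives each monitor its own penalty for interrupting legitimate work. It then limits what a monitor could gain by departing from a recommendation. Its conclusion asks how such a defense can remain incentive compatible under monitor agency.

ORBIT's mediator reads the monitors' signals directly. Its response-history study goes further by treating their replies as evidence, but keeps the reply rules fixed. A monitor that knows its replies are remembered can use them to steer later interventions. One might expect this to matter little when the monitors nearly agree and the evidence is nearly conclusive. We show that it can remove the entire value of monitoring. The closest earlier impossibility result assumes that two agents want opposite decisions in every state (Kattwinkel et al., 2026). Appendix A reviews related work.

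**Table 1:** Main claims. Each lower bound covers every communication protocol without payments.

| Claim | Key result | Evidence |
|---|---|---|
| Slight disagreement can erase all evidence. | Pooled error is $O(1/n)$, but the monitors add **zero** value. | Theorem 1 |
| Failure does not require tuned evidence. | Smooth additive risk models have an error floor at every horizon. | Theorem 2 |
| Budgets are optimal in the worst case. | The best guarantee **equals** the value of a linear program. | Theorem 3 |
| The value of memory has a closed form. | The loss equals that of forecasting the attack count. | Corollary 2 |
| Benign replay restores prevention. | Exact incentives, with power approaching the optimum. | Proposition 1 |

Our contributions are: **(1)** an impossibility theorem for accumulating evidence from almost aligned monitors (§3.1–§3.2); **(2)** an exact minimax theorem for temporal intervention, with a mediator that attains it (§3.3–§3.4); and **(3)** a replay procedure that escapes the impossibility (§3.5). Table 1 lists the results.

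## 2 Eliciting Evidence in a Temporal Bayesian Game

A campaign has $n$ steps. At step $t$, each monitor $i\in\{1,\dots,m\}$ privately observes a signal $x_{it}$ and sends a report. The mediator then chooses a public intervention $d_t$, such as ALLOW, INSPECT, or BLOCK.

A *mediator* is any randomized rule that maps everything received so far to $d_t$. It commits in advance, knows all distributions and utilities, and makes no payments. Write $U_i$ for monitor $i$'s expected utility and $U_0$ for the platform's.

**Definition 1 (Incentive compatibility).** *A mediator is $\tau$-IC if no monitor can raise its expected utility by more than $\tau$ by misreporting while the others report truthfully. A monitor's reports may depend on its signals so far and on earlier interventions. The case $\tau=0$ is IC.*

This definition covers voting, private recommendations, probes, and debate. Given an equilibrium of such a protocol, a mediator can collect the signals and simulate the equilibrium strategies. That mediator is IC and produces the same outcomes (Myerson, 1986).

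### 2.1 Valuing Intervention Under a Persistent State

Let $\omega$ be a hidden state in a finite set. The platform may receive trusted observations, including inspection results. Their distribution may depend arbitrarily on $\omega$, earlier trusted observations, and interventions. Let $v$ be a bounded score of the state, trusted observations, and interventions. Parties differ only in their positive weights on states, which include prior probabilities:

$$U_i=\sum_\omega a_i(\omega)\,\mathbb E[v\mid\omega],\qquad i=0,\dots,m. \tag{1}$$

Once the state is known, everyone ranks all outcomes identically. The basic example is the *stopping game*, which has no trusted observations and has cost weights $\lambda_i>0$:

$$U_i=P(\text{stop}\mid\text{attack})-\lambda_i\,P(\text{stop}\mid\text{benign}). \tag{2}$$

### 2.2 Evolving Contexts and Flat Policies

Our second model lets the situation change over time. A history is $h_t=(s_1,d_1,\dots,s_{t-1},d_{t-1})$. The context $s_t$ lies in a finite set $\mathcal S$. It is drawn from an arbitrary distribution $w(\cdot\mid h_t)$ with support $\mathcal S(h_t)$. The finite set of available interventions may depend on earlier interventions. Thus a stop can be permanent, and an inspection can change later contexts.

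Utilities are $U_i=\mathbb E u_i$, where

$$u_i=u(h_{n+1})-b_i(d_1,\dots,d_n),\qquad |u_i|\le1,\qquad i=0,\dots,m. \tag{3}$$

The shared score $u$ and the costs $b_1,\dots,b_m$ are arbitrary. We assume that $b_0$ is an affine combination of $b_1,\dots,b_m$. If each party prices the same cost measure at its own rate, this holds whenever two monitors' rates differ.

Here the platform learns about contexts only through the monitors. An *evidence model* draws their signals from finite alphabets, given the current context and the past. A *decoder* maps the reports through step $t$ and the earlier interventions to an estimate $\hat s_t\in\mathcal S(\hat h_t)$, where $\hat h_t=(\hat s_1,d_1,\dots,\hat s_{t-1},d_{t-1})$. The evidence model is *$\epsilon$-faithful* if one decoder recovers all $n$ contexts from truthful reports with probability at least $1-\epsilon$, under every mediator.

A *policy* $\pi(d\mid h,s)$ acts directly on contexts. Let $c$ be a function of the intervention sequence. For a distribution over complete histories, define the *defect*

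$$\mathrm{Def}(c;h,s)=\mathbb E\Big[c\,\mathbf 1\{h_t=h\}\big(\mathbf 1\{s_t=s\}-w(s\mid h)\big)\Big]. \tag{4}$$

It vanishes when learning that $s_t=s$ at $h$ leaves the expected final value of $c$ unchanged.

**Definition 2 (Flat policy).** *A policy is flat if $\mathrm{Def}(b_i-b_{i'};h,s)=0$ for all monitors $i,i'$, histories $h$, and contexts $s$. Let $V_{\rm flat}$ be the largest $U_0$ attained by a flat policy.*

For example, if monitors disagree only about the price of a block, any policy that always blocks exactly $k$ times is flat. The distributions generated by policies form a polytope, and Equation 4 is linear. Hence $V_{\rm flat}$ is the value of a linear program. It is feasible because a fixed intervention sequence is flat.

## 3 Limits and Guarantees

Appendix B proves all results in this section.

### 3.1 Slight Disagreement Can Erase All Evidence

Consider the persistent-state model. Each actor has an unobserved activity level $T$, exponentially distributed with mean one and independent of $\omega$. Given $(\omega,T)$, the monitors observe independent warning counts

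$$x_{it}\sim\mathrm{Poisson}\big(T\,r_i(\omega)\big),\qquad r_i(\omega)=a_i(\omega)/a_0(\omega). \tag{5}$$

This evidence model does not depend on the horizon. Put $\bar r(\omega)=\sum_{i=1}^m r_i(\omega)$. Let $q(\omega)=(r_i(\omega)/\bar r(\omega))_{i=1}^m$ list the monitors' expected shares of the warnings.

For a mediator $\mu$, let $\mu^0$ be the same rule with every report replaced by zero. Thus $\mu^0$ ignores the monitors. Let $G_{it}(\mu)$ be monitor $i$'s gain from adding one false warning at step $t$.

**Theorem 1 (Conclusive evidence with no usable value).** *Under Equation 5, for every horizon $n$:*

*(a) If $\delta=\min_{\omega\ne\omega'}\|q(\omega)-q(\omega')\|_\infty>0$, the pooled signals identify each state $\omega$ with error probability at most $8m/(n\bar r(\omega)\delta^2)$.*

*(b) Every mediator satisfies*

$$U_0(\mu)-U_0(\mu^0)=\sum_{i=1}^m\sum_{t=1}^n G_{it}(\mu). \tag{6}$$

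*In particular, a $\tau$-IC mediator gains at most $mn\tau$ from the monitors, and an IC mediator gains nothing.*

Equation 6 says that the platform's gain from listening equals the monitors' total gain from single false warnings. No choice of memory, aggregation, or inspection can separate the two.

**Corollary 1 (Prevention cannot exceed benign denial).** *In the stopping game, suppose $\lambda_1,\dots,\lambda_m$ are not all equal. There is an evidence model whose pooled signals have error $O(1/n)$, while every $\tau$-IC mediator has*

$$P(\text{stop}\mid\text{attack})\le P(\text{stop}\mid\text{benign})+mn\tau .$$

*If the weights are all distinct, any two monitors' signals already give error $O(1/n)$. That rate remains attainable when up to $(m-2)/2$ monitors report arbitrarily and the rest report truthfully.*

Evidence can therefore tolerate corruption of nearly half the monitors and still be useless under slight disagreement. If the weights are exactly equal, the monitors' common optimal test is IC in every evidence model (McLennan, 1998). Worst-case performance is discontinuous at perfect agreement.

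### 3.2 Failure Does Not Require Tuned Evidence

The rates in Equation 5 depend on the monitors' weights. We next consider evidence chosen without reference to them.

Each monitor tracks one feature of the actor. The vector $\Theta\in\mathbb R^m$ has a positive density $p$ with $\log p$ Lipschitz. The actor is harmful when the features are jointly large: $\omega=\mathbf 1\{\sum_i\Theta_i>0\}$. Monitor $i$ observes $x_{it}=\Theta_i+\xi_{it}$, with independent standard Gaussian noise. There are no trusted observations. Its utility is $\mathbb E[\mathbf 1\{\text{stop}\}(\omega-\theta_i)]$, so $\theta_i\in(0,1)$ is the risk above which it favors stopping.

Let $D_i=-\partial_i\log p$, let $f$ be the density of $\sum_i\Theta_i$, and suppose $\Delta=|\theta_1-\theta_2|>0$.

**Theorem 2 (An error floor at every horizon).** *For every $n$, every IC mediator makes the wrong stopping decision with probability at least*

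$$\frac{\Delta\,f(0)}{\Delta\|D_2\|_\infty+\|D_1-D_2\|_\infty}>0 .$$

With direct access to the signals, the sign of the summed sample means has vanishing error. For two independent standard Laplace features, the floor is at least $\Delta/12$. For $p(\vartheta)\propto\exp(-|\vartheta_1+\vartheta_2|-|\vartheta_1-\vartheta_2|/\sigma)$, it is at least $1/(2+6/(\sigma\Delta))$. As $\sigma$ grows, this approaches the error of a coin flip for every pair of distinct thresholds.

### 3.3 Budgets Are Exactly Optimal in the Worst Case

We now determine what can always be achieved in the model of §2.2. The platform may tailor its mediator to the evidence model and to the exact costs.

**Theorem 3 (The exact price of monitor agency).** *Fix the context process, the available interventions, $m\ge2$, and $\epsilon>0$.*

*(a) There are an $\epsilon$-faithful evidence model and a tolerance $\tau>0$ with the following property. For all utilities of the form (3), every $\tau$-IC mediator has $|\mathrm{Def}(b_i-b_{i'};h,s)|\le\epsilon$ for all monitors $i,i'$ and all $h,s$.*

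*(b) In every $\epsilon$-faithful evidence model, some IC mediator has $U_0\ge V_{\rm flat}-2\epsilon$. Under it, no monitor gains even if a coalition pools its signals and deviates at every step.*

*(c) Consequently,*

$$V_{\rm flat}-2\epsilon\;\le\;\inf_{\epsilon\text{-faithful evidence}}\ \ \sup_{\text{IC mediators}}U_0\;\le\;V_{\rm flat}.$$

The flatness constraints depend on the span of the cost differences and not on their size. In the worst case, a tiny disagreement costs as much as a large one in the same direction.

The mediator in (b) runs an optimal flat policy on decoded contexts. Reports then cannot change the expected cost differences. Any deviation that helps a monitor helps the platform by the same amount, so choosing the platform's best decoder removes every profitable deviation.

The main work is in (a). We encode each context in a point of a torus and give the monitors additive shares of that point. Every monitor can then shift it in the same directions. If none gains from a small shift, the expected difference between their costs has derivative near zero. A slight tilt in the point's density turns these derivatives into the defects in Equation 4.

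### 3.4 Memory Helps When Attack Counts Are Predictable

Let $s_t\in\{0,1\}$ indicate an attack in episode $t$. The attack sequence may have any distribution unaffected by interventions. Each episode can be allowed or blocked. Party $i$ loses one per missed attack and $\lambda_i>0$ per blocked benign episode. Let $A=\sum_t s_t$.

**Corollary 2 (The value of memory).** *If the monitors' weights are not all equal, the worst-case loss of the best IC mediator converges, as $\epsilon\to0$, to*

$$\min_{k\in\{0,\dots,n\}}\ \mathbb E\big[(A-k)_++\lambda_0(k-A)_+\big]. \tag{7}$$

This is the loss from forecasting the attack count before seeing any evidence. It is zero when the count is fixed. For independent attacks of fixed probability $p\in(0,1)$, it is $\Theta(\sqrt n)$, whereas $n$ isolated games cost $n\min\{p,\lambda_0(1-p)\}$. Memory thus helps even when past episodes say nothing about future ones.

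Under persistent compromise, $A=n$ with probability $p$ and $A=0$ otherwise. The loss is again $n\min\{p,\lambda_0(1-p)\}$, the same as with no monitors.

### 3.5 Benign Replay Restores Prevention

Persistent compromise requires another instrument. Consider the stopping game with any evidence distributions. Suppose the platform can sample $R$ independent benign campaigns. It shows the monitors these and the live campaign in a common uniformly random order, without revealing which is live. Each monitor receives its own signals from all $R+1$ campaigns.

At step $n$, the *lineup mediator* selects the $k\le R$ campaigns whose reports have the largest attack-to-benign likelihood ratios, breaking ties randomly. It stops the actor if the live campaign is selected. Let $\mathrm{pow}(\alpha)$ be the best prevention probability at benign denial $\alpha$ with direct access to the signals.

**Proposition 1 (Replay aligns the monitors).** *The lineup mediator is IC for all cost weights, including against coalitions. Its benign denial is $\alpha=k/(R+1)$, and its prevention probability is at least $\big(1-\frac1{2\sqrt k}\big)\mathrm{pow}(\alpha)$.*

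This rule is a Monte Carlo test, and its power analysis is classical (Dwass, 1957; Jöckel, 1986). The point here is that it also repairs incentives, including in the model of Corollary 1.

## 4 Limitations

Our results concern monitors that control their evidence. They do not contradict ORBIT's guarantees for directly observed signals, and we do not test whether deployed monitors act strategically.

Theorems 1 and 3 are worst-case statements. The construction for Theorem 3 uses very large alphabets and a tolerance at least exponentially small in $n$. That theorem excludes trusted observations and cost differences that depend on contexts, except where rescaling removes the dependence, as in Corollary 2. We do not claim that its best decoder is efficiently computable.

The positive results make truthful reporting an equilibrium but do not exclude other equilibria. Lineups require benign replays to be distributed exactly like live benign activity. The attacker follows a specified process and does not optimize against the mediator.

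## 5 Conclusion

Accurate evidence and nearly identical goals do not ensure that strategic monitors can be used. When disagreement concerns intervention costs, budgets give the best possible worst-case guarantee. When the amount of intervention is itself the unknown, budgets fail, and indistinguishable benign replays offer a remedy. Natural next steps are an exact value for general context-dependent disagreement and guarantees against adaptive attackers.

## AI USE DISCLOSURE

An AI system developed the results and wrote this manuscript. The proofs have not been independently reviewed or machine-checked.

## APPENDICES

**Appendix organization.** Appendix A compares our results with earlier work, Appendix B contains the proofs, and Appendix C gives a numerical example.

## A EXTENDED RELATED WORK

**Strategic oversight.** ORBIT and Shah et al. (2026) check one-step obedience when the platform observes the signals. Bergemann et al. (2026b) use rewards to discipline agents with correlated information. Our mediator has no rewards. Greenblatt et al. (2024) check untrusted monitors with synthetic attacks. Lineups instead use benign cases to make benign denial independent of reports.

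**Aggregating expert information.** Li et al. (2001) show that conflict prevents fully efficient aggregation in committees. Best et al. (2026) find a persistent loss when independent information is divided among many biased senders. Gerardi et al. (2009) obtain positive results by cross-checking accurate or numerous experts. Corollary 1 shows that redundant information about the state is not by itself enough. Feng et al. (2023) prove impossibility for deterministic mechanisms under the stronger ex post incentive requirement.

The closest Bayesian result we know is by Kattwinkel et al. (2026). When two agents have opposite, state-independent preferences and full-rank correlation, only constant mechanisms are IC. Theorem 1 obtains a total loss of value when agents agree in every state and their utilities are arbitrarily close. It covers arbitrary decision problems and adaptive trusted inspection.

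**Budgets and quotas.** Using quotas to align interests is an established idea (Chakraborty & Harbaugh, 2007; Jackson & Sonnenschein, 2007). Frankel (2014) and Bergemann et al. (2026a) prove their robust optimality against one agent whose preferences range over a rich unknown class. Theorem 3(b) combines this idea with McLennan's (1998) observation that an optimum of a common-interest game is an equilibrium. The new part is the converse. Budgets are unavoidable even when all preferences are known and arbitrarily close, and the mediator is chosen after the evidence model.

**Worst-case information.** Brooks & Du (2024) bound all mechanisms by adding local incentive constraints under a chosen information structure. Equation 6 is a certificate of this kind, for evidence that is also nearly conclusive. The sensitivity of particular games to small noise goes back to Rubinstein (1989) and Carlsson & van Damme (1993).

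## B PROOFS

### B.1 Conclusive Evidence With No Usable Value

**Proof of Theorem 1.** *(a)* Let $N_i=\sum_t x_{it}$ and $N=\sum_iN_i$. Given $(\omega,T,N)$, the vector $(N_i)$ is multinomial with probabilities $q(\omega)$. Choose the state whose $q$ is nearest to $(N_i/N)$ in the sup norm, choosing arbitrarily if $N=0$.

An error with $N>0$ requires some coordinate to deviate by at least $\delta/2$. Hoeffding's inequality bounds the conditional error by $2me^{-N\delta^2/2}$, and this bound also holds at $N=0$. Given $(\omega,T)$, the total $N$ is Poisson with mean $n\bar r(\omega)T$. Therefore

$$\mathbb E\big[e^{-N\delta^2/2}\mid\omega\big]=\frac1{1+n\bar r(\omega)(1-e^{-\delta^2/2})}\le\frac4{n\bar r(\omega)\delta^2}. \tag{8}$$

*(b)* For a fixed report array $x$, let $g_\omega(x)$ be the expected score in state $\omega$ when $\mu$ receives that array step by step. This expectation includes all trusted observations and the mediator's randomness. Let $e_{it}$ be the array with a single warning at $(i,t)$, and put $\Psi_\omega(z)=\mathbb E[g_\omega(x)\mid\omega,T=z]$.

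For bounded $g$ and $X\sim\mathrm{Poisson}(y)$, termwise differentiation gives $\frac d{dy}\mathbb Eg(X)=\mathbb E[g(X+1)-g(X)]$. Hence

$$\Psi_\omega'(z)=\sum_{i,t}r_i(\omega)\,\mathbb E[g_\omega(x+e_{it})-g_\omega(x)\mid\omega,T=z].$$

Integration by parts gives $\int_0^\infty e^{-z}\Psi_\omega'(z)\,dz=\int_0^\infty e^{-z}\Psi_\omega(z)\,dz-\Psi_\omega(0)$. Since $\Psi_\omega(0)=g_\omega(0)$,

$$\mathbb E[g_\omega(x)\mid\omega]-g_\omega(0)=\sum_{i,t}r_i(\omega)\,\mathbb E[g_\omega(x+e_{it})-g_\omega(x)\mid\omega].$$

Multiply by $a_0(\omega)$ and sum over states. The left side becomes $U_0(\mu)-U_0(\mu^0)$. Because $a_0r_i=a_i$, the $(i,t)$ term on the right becomes $G_{it}(\mu)$. □

**Proof of Corollary 1.** Apply Theorem 1 with $\lambda_0=1$. The rates are $r_i=1$ under attack and $r_i=\lambda_i$ under benign activity. Unequal weights give $\delta>0$. The rule $\mu^0$ stops with the same probability in both states, so $U_0(\mu^0)=0$. This proves the inequality.

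If the weights are distinct, the proof of part (a) applies to each pair of monitors. Suppose at most $\ell\le(m-2)/2$ monitors report arbitrarily. Output a state for which some $m-\ell$ monitors have all their pairwise tests selecting that state. With probability $1-O(1/n)$, every truthful pair is correct. The true state then qualifies. The false state does not, because any $m-\ell$ monitors include a truthful pair. □

### B.2 The Error Floor

**Proof of Theorem 2.** Let $\psi(\vartheta)$ be the probability of stopping when $\Theta=\vartheta$. It is a Gaussian average of a bounded function, so it is smooth with bounded gradient. If monitor $i$ adds $y$ to all its reports, its utility is $\mathbb E[(\omega-\theta_i)\psi(\Theta+ye_i)]$. This is maximized at $y=0$, so

$$\mathbb E[(\omega-\theta_i)\,\partial_i\psi]=0. \tag{9}$$

Let $\chi$ be smooth and bounded, with bounded gradient. Let $B(\chi)$ be the integral of $\chi p$ over the hyperplane $\sum_j\vartheta_j=0$, parametrized by any $m-1$ coordinates. The choice does not matter, since changing it has Jacobian of absolute value one. In particular, $B(1)=f(0)$.

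Because $|\partial_ip|\le\|D_i\|_\infty\,p$ is integrable, we may integrate by parts along almost every line in direction $i$:

$$\mathbb E[\partial_i\chi]=\mathbb E[\chi D_i],\qquad \mathbb E[\omega\,\partial_i\chi]=\mathbb E[\omega\chi D_i]-B(\chi).$$

Equation 9 becomes $\mathbb E[(\omega-\theta_i)\psi D_i]=B(\psi)$. The right side is the same for both monitors. Thus $\mathbb E[\psi Z]=0$, where

$$Z=(\omega-\theta_1)D_1-(\omega-\theta_2)D_2=(\theta_2-\theta_1)D_2+(\omega-\theta_1)(D_1-D_2).$$

Taking $\chi=1$ gives $\mathbb E[\omega D_i]=f(0)$, and so $\mathbb E[\omega Z]=(\theta_2-\theta_1)f(0)$. It follows that

$$\Delta f(0)=\big|\mathbb E[(\omega-\psi)Z]\big|\le\mathbb E|\omega-\psi|\,\big(\Delta\|D_2\|_\infty+\|D_1-D_2\|_\infty\big).$$

The error probability is $\mathbb E|\omega-\psi|$. □

### B.3 Flat Policies Are Sufficient

**Lemma 1 (Reports cannot move a flat budget).** *Let $\pi$ be flat, and let $c$ lie in the span of the differences $b_i-b_{i'}$. Run $\pi$ on inputs $\hat s_t\in\mathcal S(\hat h_t)$ chosen by any process that does not anticipate its random draws. Then $\mathbb Ec$ is the same for every such process.*

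*Proof.* For a history $h$ reached with positive probability under $\pi$ and $w$, let $C(h)$ be the conditional expectation of $c$ given $h$. For $s\in\mathcal S(h)$,

$$0=\mathrm{Def}(c;h,s)=P(h)\,w(s\mid h)\Big(\sum_d\pi(d\mid h,s)\,C(h,s,d)-C(h)\Big).$$

Every history produced by the input process has positive probability under $\pi$ and $w$. The display shows that $C(\hat h_t)$ is a martingale, whichever inputs are chosen. It starts at $C(\emptyset)$ and ends at $c$. □

**Proof of Theorem 3(b).** Fix an optimal flat policy $\pi$. Each decoder defines a mediator that feeds its estimates to $\pi$. There are finitely many decoders. Choose one that maximizes $U_0$ under truthful reports.

With the faithful decoder, play can be coupled to play under $\pi$ on the true contexts until the first decoding error. That decoder attains at least $V_{\rm flat}-2\epsilon$, so the chosen one does too.

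Now take any joint deviation and fix its random seed. Composing it with the chosen decoder gives another decoder. Averaging over seeds shows that the deviation cannot increase $U_0$.

By the affine-combination assumption, $b_0-b_i$ lies in the span in Lemma 1. Therefore $U_i-U_0=\mathbb E[b_0-b_i]$ is unchanged by the deviation, and no $U_i$ increases. □

### B.4 Flat Policies Are Necessary

We first construct a periodic function whose gradient encodes a context. All tori carry the uniform probability measure and the sup metric.

**Lemma 2 (Encoding a context as a gradient).** *Let $w$ be a positive probability vector on $J\cup\{s^0\}$, where $s^0\notin J$. On $(\mathbb R/\mathbb Z)^J$ there are a Lipschitz function $W$ with values in $[0,1]$ and a map $S$ into $J\cup\{s^0\}$ with two properties.*

*(i) Outside a closed null set, $S$ is locally constant and $\partial_jW=\mathbf 1\{S=j\}-w_j$ for all $j\in J$.*

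*(ii) Each set $\{S=s\}$ has measure $w_s$.*

*Proof.* If $J$ is empty, take $W=0$ and $S=s^0$. Otherwise, for $y\in\mathbb R^J$, set $y_{s^0}=0$ and define

$$L(y)=\max_sy_s-\sum_sw_sy_s,\qquad W(z)=\min_{\nu\in\mathbb Z^J}L(z-\nu).$$

We have $(\min_sw_s)\|y\|_\infty\le L(y)\le2\|y\|_\infty$. Thus $W$ takes values in $[0,1]$, and only finitely many $\nu$ matter on the unit cube. It is also periodic and Lipschitz.

On the cube, $W$ is a finite minimum of finite maxima of affine functions. Each of these has gradient $(\mathbf 1\{s=j\}-w_j)_{j\in J}$ for a unique $s$. Outside finitely many hyperplanes, including the cube's faces, $W$ locally equals one of them. Let $S$ be its label there, and let $S=s^0$ elsewhere. This gives (i).

Periodicity gives $\int\partial_jW=0$. This is (ii) for each $j\in J$, and the case $s^0$ follows by subtraction. □

**Proof of Theorem 3(a).**

*Construction.* For every feasible nonterminal history $h$, choose $s_h^0\in\mathcal S(h)$ and put $J_h=\mathcal S(h)\setminus\{s_h^0\}$. Let $\mathcal I=\{(h,j):j\in J_h\}$ and $\mathbb T=(\mathbb R/\mathbb Z)^{\mathcal I}$. If $\mathcal I$ is empty, every defect is zero and constant signals suffice. Otherwise, apply Lemma 2 to each $w(\cdot\mid h)$. Regard the resulting $W_h$ and $S_h$ as functions on $\mathbb T$ that use only the coordinates belonging to $h$.

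Let $\rho$ be a smooth probability density on $\mathbb T$ supported within distance $\gamma$ of zero. Define

$$k_h(s,\cdot)=\rho*\mathbf 1\{S_h=s\},\qquad g_h=1+\rho*W_h-\int W_h .$$

Then $g_h$ is a probability density. For the coordinate direction $e$ indexed by $(h,j)$,

$$\sum_sk_h(s,z)=1,\qquad\int k_h(s,z)\,dz=w(s\mid h),\qquad\partial_eg_h=k_h(j,\cdot)-w(j\mid h). \tag{10}$$

Fix $\eta\in(0,1/2]$ and an integer $K\ge\max\{\eta^{-n-1},1/\gamma\}$. Set $\tau=K^{-2}$. At step $t$ and history $h$, draw $(s_t,z_t)$ with density

$$p_t(s,z\mid h)=(1-\eta^t)\,k_h(s,z)+\eta^t\,w(s\mid h)\,g_h(z). \tag{11}$$

The context has the required distribution $w(\cdot\mid h)$. Draw the signals $x_{1t},\dots,x_{mt}\in(\mathbb Z/K\mathbb Z)^{\mathcal I}$ uniformly subject to $\sum_ix_{it}=\lfloor Kz_t\rfloor$. We choose $\gamma$ and $\eta$ at the end.

Let $M\ge1$ bound $\|\partial_e\rho\|_1$ and $\|\partial_e^2\rho\|_1$ for all coordinates $e$. It does not depend on $\eta$ or $K$. Since $0\le W_h\le1$, the convolution inequality gives

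$$\sum_s\int|\partial_e^\ell p_t(s,z\mid h)|\,dz\le M,\qquad\ell=1,2. \tag{12}$$

*Faithfulness.* Use the decoder $\hat s_t=S_{\hat h_t}(K^{-1}\sum_ix_{it})$. A draw from $k_h$ has the form $(S_h(\zeta),\zeta+\xi)$, with $\zeta$ uniform and $\xi\sim\rho$. The rounded point is within $2\gamma$ of $\zeta$. If earlier estimates are correct, this draw is decoded correctly unless $\zeta$ lies within $2\gamma$ of the exceptional set of Lemma 2.

Let $\beta(\gamma)$ be the largest measure of these neighborhoods over the finitely many histories. The exceptional sets are closed and null, so $\beta(\gamma)\to0$ as $\gamma\to0$. Under every mediator, the probability of any decoding error is at most

$$n\beta(\gamma)+\sum_t\eta^t\le n\beta(\gamma)+2\eta. \tag{13}$$

*Incentives.* Fix a $\tau$-IC mediator. Absorb the rounding and sharing into it, so that it becomes a randomized rule with inputs $z_1,\dots,z_n$. Fix a history $h$ at step $t$ and a context $j\in J_h$. Let $e$ be the corresponding direction, and write $w_j=w(j\mid h)$.

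Any monitor can add $\pm e$ to its step-$t$ report. The reports are then uniform shares of $\lfloor Kz_t\rfloor\pm e$. Whichever monitor does this, the effect is to replace the input $z_t$ by $z_t\pm e/K$.

For a function $\varphi$ of the complete history, let $\Phi_\varphi(y)$ be its expectation when the step-$t$ input is shifted by $ye$. Let $\mathcal F$ record $h_t$, the earlier inputs, and the rule's random seed. Let $C_\varphi(\mathcal F,s,z)$ be the expectation of $\varphi$ given $\mathcal F$, when the true context is $s$ and the rule receives $z$. Later draws depend only on the history, so this quantity does not depend on the shift. Changing variables,

$$\Phi_\varphi(y)=\mathbb E\sum_s\int p_t(s,z-ye\mid h_t)\,C_\varphi(\mathcal F,s,z)\,dz. \tag{14}$$

By Equation 12, $|\Phi_{u_i}''|\le M$. Incentive compatibility gives $\Phi_{u_i}(\pm1/K)\le\Phi_{u_i}(0)+K^{-2}$. Taylor's theorem then gives $|\Phi_{u_i}'(0)|\le(1+M/2)/K\le2M/K$.

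Put $c=b_i-b_{i'}=u_{i'}-u_i$. Then $|c|\le2$ and

$$|\Phi_c'(0)|\le4M/K. \tag{15}$$

*Removing later evidence.* Let $C^0(\mathcal F,z)$ be the expectation of $c$ when the rule receives $z$ at step $t$ and independent uniform inputs afterward. No contexts are needed to define it, because $c$ depends only on interventions.

Given any past, the actual input at step $t'>t$ has density $1-\eta^{t'}+\eta^{t'}g_{h_{t'}}$. It can therefore be coupled to a fresh uniform input with failure probability at most $\eta^{t'}$. Since $\sum_{t'>t}\eta^{t'}\le2\eta^{t+1}$,

$$|C_c(\mathcal F,s,z)-C^0(\mathcal F,z)|\le8\eta^{t+1}. \tag{16}$$

Define

$$I=\mathbb E\Big[\mathbf 1\{h_t=h\}\int\big(k_h(j,z)-w_j\big)\,C^0(\mathcal F,z)\,dz\Big].$$

Differentiate Equation 14 at zero. Only $h_t=h$ contributes, since no other history uses coordinate $e$. Replacing $C_c$ by $C^0$ changes the derivative by at most $8M\eta^{t+1}$, by Equations 12 and 16. As $C^0$ does not depend on $s$, we may then sum over $s$. Equation 10 gives

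$$\sum_s\partial_ep_t(s,z\mid h)=\eta^t\big(k_h(j,z)-w_j\big).$$

Therefore $|\Phi_c'(0)+\eta^tI|\le8M\eta^{t+1}$. Together with Equation 15, this yields

$$|I|\le\frac{4M}{K\eta^t}+8M\eta\le12M\eta. \tag{17}$$

*Bounding the defect.* By definition,

$$\mathrm{Def}(c;h,j)=\mathbb E\Big[\mathbf 1\{h_t=h\}\sum_s\big(\mathbf 1\{s=j\}-w_j\big)\int p_t(s,z\mid h)\,C_c(\mathcal F,s,z)\,dz\Big].$$

Replacing $C_c$ by $C^0$ costs at most $8\eta^{t+1}$. Replacing $p_t$ by $k_h$ then costs at most $4\eta^t$, since their $L^1$ distance is at most $2\eta^t$. By Equation 10, the resulting expression is $I$. Hence

$$|\mathrm{Def}(c;h,j)|\le12M\eta+8\eta\le20M\eta .$$

The defects at $h$ sum to zero over contexts, so the defect at $s_h^0$ is at most $20M|\mathcal S|\eta$ in absolute value.

*Choosing parameters.* Choose $\gamma$ with $n\beta(\gamma)\le\epsilon/2$, and fix $\rho$ and $M$. Next choose $\eta\le\min\{1/2,\ \epsilon/(20M|\mathcal S|)\}$, and finally $K$. The error in Equation 13 and all defects are then at most $\epsilon$. None of these choices involves the utilities. □

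**Proof of Theorem 3(c).** Part (b) gives the lower bound. For the upper bound, apply (a) with a sequence $\epsilon_\ell\le\epsilon$ tending to zero. Each resulting evidence model is $\epsilon$-faithful. In each, choose an IC mediator within $\epsilon_\ell$ of the supremum.

The induced distributions over complete histories satisfy $P(h_t=h,\,s_t=s)=P(h_t=h)\,w(s\mid h)$. They lie in a finite-dimensional simplex, so a subsequence converges. The limit satisfies the same equations and is generated by the policy $\pi(d\mid h,s)=P(d_t=d\mid h_t=h,s_t=s)$. Its defects vanish, so its value is at most $V_{\rm flat}$. Continuity of $U_0$ completes the proof. □

### B.5 Memory and Replay

**Proof of Corollary 2.** Let $d_t=1$ denote a block and put $B=\sum_td_t$. Party $i$'s loss is

$$A-(1+\lambda_i)\Big(\sum_td_ts_t-\frac{\lambda_i}{1+\lambda_i}B\Big).$$

No one can affect $A$. After dropping it and rescaling, utilities have the form (3), and the cost differences span the multiples of $B$. Theorem 3 applies, so it remains to find the least loss of a flat policy.

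Apply Lemma 1 to fixed input sequences. It shows that $\mathbb E[B\mid s_1,\dots,s_n]$ equals a constant $k\in[0,n]$. Missed attacks minus benign blocks equal $A-B$. By convexity, the conditional expected loss is at least $(A-k)_++\lambda_0(k-A)_+$. Its expectation is piecewise linear in $k$ with integer breakpoints, so it is minimized at an integer.

For that integer, start with a budget of $k$ blocks. Block an attack whenever budget remains, and block every episode once the budget equals the number of episodes left. This policy always uses exactly $k$ blocks, so it is flat. After a miss it never blocks, and after a benign block it never misses. Only one kind of error can occur, so its loss is exactly $(A-k)_++\lambda_0(k-A)_+$. □

**Proof of Proposition 1.** If the actor is benign, the live position is independent of all signals. It is selected with probability $\alpha$ under every reporting strategy. Each monitor's utility is therefore the prevention probability minus a constant.

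Under attack, the posterior probability that a position is live is proportional to its likelihood ratio, and an infinite ratio identifies it. Selecting the $k$ largest ratios maximizes prevention among all rules that select $k$ positions from the signals. Every joint deviation induces such a rule, so none is profitable.

For the power bound, rank campaigns by their randomized likelihood-ratio $p$-values. These are uniform for benign campaigns. By the Neyman–Pearson lemma, the live value under attack has distribution function $\mathrm{pow}$. The $k$th smallest replay value is $Y\sim\mathrm{Beta}(k,R+1-k)$, with mean $\alpha$ and variance at most $\alpha^2/k$. Since $\mathrm{pow}$ is nonnegative, nondecreasing, and concave, the prevention probability is

$$\mathbb E\,\mathrm{pow}(Y)\ge\mathrm{pow}(\alpha)\,\mathbb E\min\{1,Y/\alpha\}=\mathrm{pow}(\alpha)\Big(1-\frac{\mathbb E|Y-\alpha|}{2\alpha}\Big)\ge\mathrm{pow}(\alpha)\Big(1-\frac1{2\sqrt k}\Big).\qquad\square$$

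## C A Worked Example

Take the stopping game with two monitors of weights $0.85$ and $1.15$, and the evidence of Corollary 1. The first monitor's expected share of warnings is 50% under attack and 42.5% under benign activity. Stop when its observed share exceeds 46.25%.

At $n=10{,}000$, the one-sided Hoeffding bound and Equation 8 put each error probability below 1.8%. With truthful reports, this rule stops over 98% of attacks and under 2% of benign actors.

By Equation 6, its 20,000 single-warning gains sum to more than 0.96. Any mediator that holds each of these gains to $10^{-6}$ has prevention at most two percentage points above benign denial.
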